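# Periodic Orbits and a Universal Spectral Determinant in Non-sequential Recursive Pair Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-sequential recursive pair substitution (NSRPS, also called Re-Pair or byte pair encoding) turns a Markov chain into a sequence of Markov chains on growing alphabets. We ask what happens to their spectra. We treat irreducible aperiodic sources with at least two letters, infinitely long input, and any rule for breaking ties. We prove that NSRPS acts as a sieve on periodic orbits. Apart from a set of orbits of finite total weight, an orbit of weight $W$ becomes a single symbol after $W^{-1+o(1)}$ substitutions, and this symbol is paired with itself after $W^{-2+o(1)}$. It follows that the spectral determinant, with symbols weighted by their lengths, has the scaling limit $\kappa\exp[-E_1(s/2)]$, where $E_1$ is the exponential integral. The source enters only through its entropy, which sets the length scale, and through the constant $0<\kappa\le1$. The long symbols contribute $\ln 2$ to the trace in the limit, whatever the source. The constant $\kappa$ comes from orbits on which the sieve gets stuck. These exist even for a fair coin, where one of the pairs 00 and 11 is never substituted.

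## I. INTRODUCTION

A Markov source is characterized by much more than its entropy. The eigenvalues of its transition matrix govern the decay of correlations, and they are tied to the weights of its periodic orbits. When a source is recoded, one would like to know which part of this structure is kept and which part is produced by the code itself.

The recoding studied here is NSRPS [1–3]. We start from a sequence $S_0$ of $N_0$ letters. In step $i$ we choose a pair $(a_i,b_i)$ with the largest number of non-overlapping occurrences in $S_{i-1}$ and replace it, from left to right, by a new symbol. The result is a sequence $S_i$ of length $N_i$. Each symbol $a$ stands for a word of $|a|$ letters.

Throughout, $S_0$ is drawn from a stationary, irreducible, aperiodic Markov chain on a finite alphabet of at least two letters. Its entropy per letter is $h>0$, in natural units. We take $N_0\to\infty$ first. Ties between pairs may be broken in any way.

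Grassberger [1] found that every $S_i$ is then again a first order Markov chain and that $N_i$ times its entropy is conserved. A complete proof is given by Benedetto, Caglioti and Gabrielli [4, Theorems 3.1 and 3.2]. Later work has dealt with entropy and relative entropy estimates and with code lengths [4–6]. The simulations of [1] also suggested that the statistics of $S_i$ approach a scaling limit independent of the source. Avalos and Can [7] recently obtained universal scaling laws for symbol and pair frequencies, using a closure assumption and an ansatz taken from numerical data. We know of no rigorous scaling limit for the chains $S_i$, and of no study of their spectra.

Let $P_i$ be the transition matrix of $S_i$, with entries $p_i(b|a)$, on the symbols of positive frequency. We consider

$$D_i(z)=\det\big[\delta_{ab}-p_i(b|a)\,z^{|b|}\big],\qquad \Delta_i={\prod_\omega}'(1-\omega),\tag{1}$$

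where the product runs over the eigenvalues of $P_i$ other than the simple eigenvalue 1. Our main result is that, with $T=(\ln i)/h$,

$$D_i(e^{-s/T})\;\longrightarrow\;\kappa\,\Phi(s),\qquad \Phi(s)=\frac s2\exp\Big(\gamma_E-\int_0^{s/2}\frac{1-e^{-y}}{y}\,dy\Big).\tag{2}$$

Here $\gamma_E$ is Euler's constant, and $\kappa\in(0,1]$ may depend on the source and on the ties. For $s>0$ one has $\Phi(s)=\exp[-E_1(s/2)]$.

The same function occurs in coarsening models in which the shortest interval is pasted to a neighbour [8,9]. There neighbouring intervals are independent, and the equation for their lengths closes. In NSRPS neighbours are dependent, and the order of the mergers is set by frequencies which earlier mergers have changed.

We therefore work with periodic orbits. In Sec. II we express $D_i$ exactly through the orbits that have been "doubled". This is a weighted variant of the Parry–Sullivan invariance of $\det(1-A)$ under flow equivalence [10]. The main work is in Sec. III, where we find out when a typical orbit is doubled. Eq. (2) then follows in Sec. IV from a Mertens-type product over orbits, as in [11]. In Sec. V we show for the fair coin that $\kappa$ cannot be omitted.

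## II. PERIODIC ORBITS AND AN EXACT IDENTITY

Consider first a fair coin and the substitution $01\to2$. The matrix $P_1$ has eigenvalues $1,\frac14,0$. Thus $\Delta_1=\frac34$, which is also the value of $N_1/N_0$. To explain this coincidence we need some notation.

The letters $C$ and $\alpha$ denote positive constants which depend only on the source and may change from line to line. Let $\mu(x)$ be the probability of the word $x$, and $I(x)=-\ln\mu(x)$. For words of positive probability,

$$\alpha|x|-C\le I(x)\le C|x|,\qquad I(xy)=I(x)+I(y)+O(1).\tag{3}$$

Let $G_i(x)$ be the result of applying the first $i$ substitutions to the string $x$ alone. A *cut* is a position between two letters. It is *alive* as long as it separates two symbols.

If the cut in $x|y$ is alive after step $j-1$, then $G_{j-1}(xy)=G_{j-1}(x)G_{j-1}(y)$. Inspection of step $j$ gives the *cut rule*: the cut is killed in this step if and only if $G_j(x)$ ends with $a_j$ and $G_{j-1}(y)$ begins with $b_j$. The use of $G_j(x)$ accounts for the parity of runs when $a_j=b_j$. In particular, the symbols between two living cuts depend only on the word between them (cf. Lemma 2 of [1]). Different symbols thus stand for different words, and we identify a symbol with its word.

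All frequencies are taken per letter of $S_0$. Let $f_i$ be the frequency of replacements in step $i$, and call $t_i=\ln(1/f_i)$ the *time* of this step. The $f_i$ do not increase, since old pairs do not gain occurrences and new pairs contain the new symbol. Also $\sum f_i\le1$. Hence

$$t_i\ge\ln i,\qquad I(x)\le t_i,\qquad |x|\le Ct_i\tag{4}$$

for every symbol $x$ created in steps $1,\dots,i$. The frequency $F_i(a,b)$ of a pair in $S_i$, overlaps included, satisfies

$$F_i(a,b)\le2f_{i+1}.\tag{5}$$

Finally, let $X$ and $Y$ be the random past and future of a given word $w$. Let $\lambda_i(w)$ be the probability that the cut in $X|w$ is alive after step $i$. Define $\rho_i(w)$ in the same way from $w|Y$. Almost surely $X$ and $Y$ are not eventually periodic, so no infinite runs occur.

An *orbit* $\gamma$ of length $n$ is a periodic sequence of letters with least period $n$, taken up to shifts. Its weight $W=e^{-J}$ is the product of the transition probabilities over one period. We consider only orbits with $W>0$, and then $\alpha n\le J\le Cn$. Since ${\rm tr}\,P_0^n=1+O(e^{-\alpha n})$,

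$$\sum_{|\gamma|=n}W=\frac1n+O(e^{-\alpha n}).\tag{6}$$

The substitutions act on an orbit as on any other sequence. As long as a period contains at least two symbols, these are not all equal, and the action is unambiguous. The orbit *collapses* when its period becomes a single symbol $U$. It is *doubled* when $(U,U)$ is substituted. After that it consists of copies of the symbol $UU$ and can be doubled again. Let $d_i(\gamma)$ be the number of doublings in the first $i$ steps.

**Lemma 1:** *Both cuts in $x|w|y$ are alive after step $i$ if and only if the cuts in $x|w$ and in $w|y$ are. The word $w$ therefore occurs between two living cuts with frequency $\mu(w)\lambda_i(w)\rho_i(w)$. If the cut in $x|y$ is alive after step $i$, then $\lambda_i(xy)=\lambda_i(x)$ and $\rho_i(xy)=\rho_i(y)$.*

**Lemma 2:** *The primitive cycles of the chain $S_i$ are in one-to-one correspondence with the orbits. The cycle belonging to $\gamma$ has weight $W^{2^{d_i}}$ and stands for $2^{d_i}n$ letters.*

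The first lemma separates the influence of the past from that of the future. The second says that orbits are neither created nor destroyed.

Lemma 1 follows by induction. Suppose both cuts are alive after step $j-1$. By the cut rule, the first has the same fate in step $j$ as in $x|w$. If it survives, $G_j(xw)$ ends with the same symbol as $G_j(w)$, so the second has the same fate as in $w|y$. The frequency formula holds because past and future are independent given $w$. The last statement is again the cut rule.

For Lemma 2, induction on $i$ shows that a long stretch of an orbit in $S_0$ becomes a stretch of its image, apart from end pieces of bounded length. Such stretches have positive probability, so the image is a primitive cycle of $S_i$. Conversely, every primitive cycle of $S_i$ occurs repeated arbitrarily often. It then expands to a long stretch of one orbit, and must be the image of that orbit. If the cycle expands to the word $y$, its $r$-fold repetition has frequency $\mu(y^r)\lambda_i(y)\rho_i(y)>0$. Comparing the rates of decay in $r$ gives the weight.

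For small $|z|$, the determinant (1) is the product of $1-(\text{weight})\,z^{\text{letters}}$ over all primitive cycles [12]. A step with $a_j=b_j$ doubles exactly one orbit, and the other steps double none. Since $1-x^2=(1-x)(1+x)$, we obtain

**Theorem 1:** *For all $i$,*

$$D_i(z)=D_0(z)\prod_\gamma\frac{1-(Wz^n)^{2^{d_i}}}{1-Wz^n}=D_0(z)\prod_{j\le i,\ a_j=b_j}\big(1+p_{j-1}(a_j|a_j)\,z^{|a_j|}\big).\tag{7}$$

The adjugate of $1-P_i$ is $\Delta_i$ times the stationary projector, and the mean symbol length is $N_0/N_i$. Jacobi's formula therefore gives

$$-D_i'(1)=\Delta_i\,N_0/N_i.\tag{8}$$

Thus $\Delta_i/N_i$ is conserved by every substitution of two different symbols, which explains the example.

## III. THE LIFETIME OF A TYPICAL ORBIT

By Eq. (4), an orbit cannot collapse before time $J-O(1)$, nor be doubled before time $2J-O(1)$. It could, however, be delayed. Its pairs compete with their frequencies in $S_i$, and these contain the factors $\lambda$ and $\rho$. The factors become small if almost every surrounding text changes the way in which a stretch of the orbit is cut. We must show that this is rare. Worst-case bounds on such "ripples" for a given dictionary are studied in [13]. We need estimates for typical orbits that hold while the dictionary grows exponentially large.

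Let $n$ be large and put $\Lambda=\ln^3n$. Statements about $\lambda$ and the past have mirror images for $\rho$ and the future. We write out only the former. The left-to-right convention does not affect the arguments: about runs we use only that a symbol takes part in at most one replacement per step, and that the ends of a maximal run survive the step which pairs it.

Let $g_j(v,w)$ be the probability that the cut before $w$ in $Xv|w$ is alive after step $j$, where $X$ is the random past of $vw$. Let $i_0$ be the last step with $t\le n^{1/4}$. Let $L_0=Cn^{1/4}$ bound the lengths of the symbols created up to then, and put $M=\lceil n^{0.6}\rceil$.

An orbit of length $n$ is called *regular* if it satisfies the following conditions and their mirror images, with $C_1$ a large constant.

- **(R1)** It contains no square $xx$ with $C_1\ln n<|x|\le n/2$.
- **(R2)** Every word $vw$ in it with $|vw|\le n$ satisfies $g_j(v,w)\le n^8\max\{\lambda_j(w),e^{-n}\}$ for all $j$.
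- **(R3)** It contains no word $y_1z_1y_2\cdots z_{M-1}y_M$ in which $y_1,\dots,y_M$ are symbols created in increasing steps $\le i_0$ and all $|z_r|\le4L_0$.

Before collapse, (R1) implies that every run of two or more equal symbols covers at most $3C_1\ln n$ letters.

**Lemma 3:** *The irregular orbits of length $n$ have total weight $O(n^{-4})$.*

**Lemma 4:** *A regular orbit collapses in a step $\sigma$ which joins two symbols $A,B$ to $U=AB$, and*

$$J-C\le t_\sigma\le J+3\Lambda,\qquad \lambda_\sigma(U),\ \rho_\sigma(U)\ge e^{-\Lambda}.$$

*The symbols $A$ and $B$ were created at times $\le2J/3+3\Lambda$, and $I(A),I(B)\ge J/3-4\Lambda$.*

**Lemma 5:** *Apart from a set of total weight $O(n^{-4})$, the regular orbits of length $n$ are first doubled in a step $\sigma'$ with $2J-C\le t_{\sigma'}\le2J+7\Lambda$.*

In Lemma 4 each cut is shielded from the surrounding text by the rest of the same period. After collapse no such material is left. In Lemma 5 the shield will consist of other collapsed orbits.

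**Proof of Lemma 3.** The orbits of length $n$ containing a given word $x$ with $|x|\le n$ have total weight at most $C\mu(x)$. So it suffices to sum the probabilities of the forbidden words.

The squares with $|x|=\ell$ have total probability at most $Ce^{-\alpha\ell}$. This settles (R1).

For (R2), fix $w$ and $|v|$. Then $\lambda_j(w)$ is the average of $g_j(v,w)$ over $v$, and both are non-increasing in $j$. For $r=0,\dots,n$ let $j_r$ be the first $j$ with $\lambda_j(w)\le e^{-r}$, if there is one. By Markov's inequality, the event $g_{j_r}(v,w)>n^7e^{-r}$ has conditional probability at most $n^{-7}$. Summing over $r$, $|v|$ and $|w|$ gives $O(n^{-4})$. If none of these events occurs, (R2) follows by taking the largest $r\le n$ with $\lambda_j(w)\le e^{-r}$.

For (R3), note that $\sum\mu(y)\le L_0$ when the sum runs over all words of length at most $L_0$. Each set of $M$ symbols has only one allowed order, and each gap has at most $4L_0+1$ possible lengths. The total probability is thus at most $(CL_0^2)^M/M!$, which is smaller than any power of $1/n$. ∎

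**Proof of Lemma 4.** Let $k_i$ be the number of symbols per period after step $i$. For a living cut $c$ of the orbit, write $\lambda_i(c)$ for $\lambda_i$ of the following symbol, and $\rho_i(c)$ for $\rho_i$ of the preceding one. Call step $i$ *good* if all these numbers are at least $e^{-\Lambda}$. Step 0 is good.

Suppose that step $j-1$ is good and $k_{j-1}\ge2$. Lemma 1 and Eq. (5) give $t_j\le I(xy)+2\Lambda+\ln2$ for all neighbouring symbols $x,y$ of the orbit. These informations add up to $2J+O(k_{j-1})$ over a period. Hence

$$t_j\le\min I(xy)+2\Lambda+\ln 2\le 2J/k_{j-1}+3\Lambda.\tag{9}$$

We claim that step $i^*$ is good if all earlier steps are good and $k_{i^*-1}\ge2$. To prove this we divide the steps $1,\dots,i^*$ into $O(\ln n)$ batches $(i,i']$. For every cut $c$ alive after step $i'$, we shall find a word $vw$ of the orbit with the following properties. It has length at most $n$, it begins at a cut $c'$ alive after step $i$, and $c$ separates $v$ from $w$. Moreover

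$$\lambda_{i'}(w)=\lambda_{i'}(c),\qquad g_{i'}(v,w)\ge\tfrac12\lambda_i(c').\tag{10}$$

Since step $i$ is good, (R2) then gives $\lambda_{i'}(c)\ge\lambda_i(c')/(2n^8)$. The total loss over all batches is $e^{-O(\ln^2n)}>e^{-\Lambda}$, and the claim follows.

*How a disturbance advances.* Take for $w$ the symbol following $c$ after step $i'$. Let $L$ bound the lengths of all symbols created up to step $i'$, and of all runs in the orbit during the batch. Let $X$ be a past for which $X|vw$ is alive after step $i$. This has probability $\lambda_i(c')$.

We compare the string $Xvw$ with the orbit. The *front* is the leftmost cut $\ge c'$ that is alive in both, the end of $w$ counting as such a cut. It starts at $c'$. Between the front and the end of $w$ the two sequences have the same symbols. So $c$ can be killed in $Xvw$ only if the front passes $c$.

Suppose the front moves in step $j$, and let $x$ be the symbol to its right. Then $x=b_j$. The front moves at most to the end of $x$ or, if $a_j=b_j$, to the end of the run beginning with $x$. This is a distance at most $L$.

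Call the step *active* if $x$ takes part in a replacement in the orbit. In an inactive move, $x$ is joined to its left neighbour in $Xvw$, and the front goes to the end of $x$. The stretch covered by consecutive inactive moves therefore lies inside one symbol, and has length at most $L$. It follows that the positions of the front before successive active steps are at most $2L$ apart. With $m$ active steps, the front advances by at most $(2m+1)L$.

*Early steps, $j\le i_0$.* These form one batch, with $L=L_0$. Take $|v|=\lceil n/2\rceil$, and suppose the front passes $c$. We can then select $M$ active steps at which its successive positions are more than $2L_0$ and at most $4L_0$ apart. The symbols created at these places in the orbit are disjoint and violate (R3). So $c$ survives, and Eq. (10) holds.

*Intermediate steps, $j>i_0$ and $k_{j-1}\ge K$.* Here $t_j>6\Lambda$, so Eq. (9) gives $t_j\le4J/k_{j-1}$. If $k_{j-1}\ge q$ throughout a batch, we may thus take $L=C_2n/q$, with a constant $C_2\ge1$. Choose $K=16C_2$.

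Form a batch from the steps with $q\le k_{j-1}<(1+1/K)q$, for $q=K,\,K(1+1/K),\dots$. There are $O(\ln n)$ such batches. Each active step lowers $k$, so $m\le q/K+1$. The front advances by at most

$$(2/K+3/q)\,C_2n\le5n/16.$$

Choose $c'$ with $n/2\le|v|\le n/2+L$. Then $|vw|\le n$, the cut $c$ survives, and Eq. (10) holds.

*Late steps, $j>i_0$ and $k_{j-1}<K$.* Now let $w$ be the symbol following $c$ after step $i$, and let $v$ be the rest of the period, placed before it. By the first inequality in (9) and by (R1), the orbit has no two equal neighbours.

Fewer than $K$ of these steps change the orbit. We make each of them a batch of its own. In such a step $a_j\ne b_j$, so the fate of any cut depends only on its two neighbouring symbols. These are the same for $c$ in $Xvw$ and in the orbit, and Eq. (10) follows.

The remaining steps have $t_j\le J+3\Lambda$. We divide them into $O(1)$ batches in which the orbit does not change and $t_{i'}-t_{i+1}\le J/4$. Every symbol of the orbit is a letter or was created in a step with $k_{j-1}\ge3$. Hence the first symbol $x$ of $v$ has $I(x)\le2J/3+3\Lambda$.

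Let $y$ be the last symbol of $G_i(X)$. There are no active steps in the batch. So if $c$ is killed, the whole word $yvw$ lies in one symbol, and

$$t_{i+1}+J/4\ \ge\ I(yvw)\ \ge\ I(yx)+J/3-4\Lambda .$$

This implies $f_{i+1}\le e^{-J/20}\mu(yx)$. For such a $y$, the probability that $X|vw$ is alive after step $i$ and $G_i(X)$ ends with $y$ is

$$\frac{F_i(y,x)}{\mu(x)\rho_i(x)}\le2e^{\Lambda-J/20}\,\frac{\mu(yx)}{\mu(x)}.$$

Since $|y|\le Cn$, the sum over all such $y$ is at most $Cne^{\Lambda-J/20}\le\frac12e^{-\Lambda}\le\frac12\lambda_i(c')$. Thus Eq. (10) holds here too, and the claim is proved.

As $t_j\to\infty$, Eq. (9) now forces the orbit to collapse, in a good step with $t_\sigma\le J+3\Lambda$. A step can at most halve $k$, so $k_{\sigma-1}=2$. The bounds on $A$ and $B$ follow from Eq. (9) with $k_{j-1}\ge3$, from Eq. (4), and from $I(A)+I(B)=J+O(1)$. ∎

**Proof of Lemma 5.** Sort the regular orbits into $O(n^2)$ classes according to $|A|$, the first and last letters of $A$ and $B$, and $J_0=\lfloor J\rfloor$. Fix a class and represent its members by their symbols $U=AB$, created in steps $\sigma(U)$. Let $i_1$ and $i_2$ be the last steps with $t\le J_0+4\Lambda$ and $t\le5J_0/2$, respectively. All members have collapsed by step $i_1$.

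Let $\mathcal U$ be the set of members with $\lambda_{i_2}(U)<e^{-3\Lambda}$. Give $U$ the mass $\nu(U)=\mu(A)\mu(B)$, which is within constant factors of its weight. We shall prove that $\delta=\nu(\mathcal U)$ is $O(e^{-\Lambda/9})$.

*There are many linked triples.* Say that $U$ is *linked* to $U'$ if the cut in $U|U'$ is alive after step $i_1$. Let $\mathcal T$ be the set of ordered triples of distinct members of $\mathcal U$, any two of which are linked in both orders.

Draw $A_1,A_2,A_3,B_1,B_2,B_3$ independently from $\mu$, with the lengths of the class. Two applications of Jensen's inequality, as in [14], show that all nine words $A_rB_s$ lie in $\mathcal U$ with probability at least $\delta^9$. Two of the $A$'s or two of the $B$'s coincide only with probability $O(e^{-\alpha n})$.

Among the nine words pick the one created first, delete its row and column, and repeat. By symmetry, a sixth of the probability belongs to the case where this selects the three words $U_r=A_rB_r$. In that case

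$$\sigma(A_rB_s)>j^*:=\min\{\sigma(U_r),\sigma(U_s)\}\qquad(r\ne s).$$

The cut in $B_s|A_r$ is alive after step $j^*$, because it is alive in the orbit of $A_rB_s$, which has not yet collapsed. By the cut rule, the cut in $U_s|U_r$ is also alive after step $j^*$. From then on, one of its neighbours is a whole $U$, and the other contains $B_s$ or $A_r$. Killing it would create a symbol with information at least $4J_0/3-O(\Lambda)$. By Eq. (4) this is impossible up to step $i_1$. Thus $(U_1,U_2,U_3)\in\mathcal T$, and

$$\nu^3(\mathcal T)\ge\delta^9/6-O(e^{-\alpha n}).\tag{11}$$

*Linked triples act as shields.* Let $r(U',U)$ be the step in which the pair $(U',U)$ is substituted, or $\infty$ if there is none. It exceeds $i_1$, by Eq. (4).

Take $(U'',U',U)\in\mathcal T$ and a past $X$ for which $X|U''$ is alive after step $\sigma(U'')$. In $XU''|U'|U$ both marked cuts are alive after that step, by Lemma 1. The first stays alive up to step $i_1$, by the same bound on the information as before. By Lemma 1, so does the second.

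If $U'$ is later joined to its left neighbour, the cut before $U$ is safe up to step $i_2$, since $I(U''U'U)\ge3J_0-O(1)$. Otherwise this cut can be killed only in step $r(U',U)$. We conclude:

- **(a)** If $j\le i_2$ and $j<r(U',U)$, the cut before $U$ is alive after step $j$ with probability at least $e^{-\Lambda}$.
- **(b)** If $r=r(U'',U')\le i_2$ and $r<r(U',U)$, it is alive after step $i_2$ with probability at least $\lambda_r(U'')$.

For (b), observe that $U''$ and $U'$ are joined in step $r$ whenever $X|U''$ is alive after that step. Note also that $U$ is preceded by $U''U'$ with conditional probability at least $\alpha\,\nu(U'')\nu(U')$, since the boundary letters are fixed within the class.

*The earliest pair protects the third member.* For $U\in\mathcal U$ let $\tau(U)\le i_2$ be the first step with $\lambda_\tau(U)<e^{-2\Lambda}$. Apply (a) with $j=\tau(U)$. It shows that the triples with $r(U',U)>\tau(U)$ have mass $O(e^{-\Lambda})$. Discard every triple that has this property in one of its six orders.

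Order each remaining triple so that $r=r(U'',U')$ is the earliest of its six pairs. Then $r<r(U',U)$, and $r<r(U',U'')\le\tau(U'')\le i_2$. So (b) applies, with $\lambda_r(U'')\ge e^{-2\Lambda}$. Summing over these triples,

$$e^{-3\Lambda}\ \ge\ \sum_{U\in\mathcal U}\nu(U)\lambda_{i_2}(U)\ \ge\ \alpha e^{-2\Lambda}\big[\nu^3(\mathcal T)-O(e^{-\Lambda})\big].$$

Together with Eq. (11), this gives $\delta=O(e^{-\Lambda/9})$.

Remove $\mathcal U$ and its mirror counterpart from every class. The total weight removed is $O(n^2e^{-\Lambda/9})=O(n^{-4})$. If a remaining $U$ has not been doubled after step $j$, where $\sigma\le j\le i_2$, then $F_j(U,U)\ge\mu(UU)e^{-6\Lambda}$. By Eq. (5), $t_{j+1}\le2J+7\Lambda$. This is false for $j=i_2$, so $U$ is doubled by step $i_2$. Taking $j=\sigma'-1$ gives the upper bound on $t_{\sigma'}$. The lower bound is Eq. (4). ∎

The three lemmata yield

**Theorem 2:** *Apart from a set of total weight $O(n^{-4})$, every orbit of length $n$ collapses in a step $\sigma$ and is first doubled in a step $\sigma'$, where*

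$$f_\sigma=W\,e^{O(\ln^3n)},\qquad f_{\sigma'}=W^2\,e^{O(\ln^3n)}.$$

*Moreover $t_i/\ln i\to1$. Hence $\sigma=W^{-1+o(1)}$ and $\sigma'=W^{-2+o(1)}$ for these orbits, uniformly as $n\to\infty$.*

Only $t_i/\ln i\to1$ remains to be shown. The information of a random word of length $n$ has mean $hn+O(1)$ and variance $O(n)$. By Chebyshev's inequality, the orbits with $|J-hn|>n^{2/3}$ therefore have weight $O(n^{-4/3})$. We call an orbit *exceptional* if it is one of these or is excluded in Theorem 2. The exceptional orbits of all lengths together have finite weight.

By Eq. (6) there are at least $e^{hn-o(n)}$ non-exceptional orbits of length $n$. For $n=\lfloor(1-\epsilon)t_i/h\rfloor$ and large $i$, they all collapse before step $i$, and in different steps. Thus $\ln i\ge(1-\epsilon-o(1))\,t_i$. The opposite inequality is in Eq. (4). ∎

## IV. THE SCALING LIMIT

Let $d=d(\gamma)\le\infty$ be the total number of doublings of $\gamma$, and put

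$$\kappa=\prod_{\gamma:\ d<\infty}\big(1-W^{2^d}\big).\tag{12}$$

Orbits with $d=0$ are exceptional, and $\sum_\gamma W^2<\infty$. Hence $0<\kappa\le1$. Let $\beta<\infty$ be the sum of $W^{2^d}$ over those orbits with $d<\infty$ which collapse at some step, single letters included.

We also need $R_i=N_i\ln i/(N_0h)$. Asymptotically, this is the length of a code that spends the same number of bits on every symbol, divided by the entropy. For the fair coin it corresponds to the uppermost curve in Fig. 1 of [1].

**Theorem 3:** *Let $T=(\ln i)/h$ and $i\to\infty$. Then:*

1. *$D_i(e^{-s/T})\to\kappa\Phi(s)$, uniformly on bounded sets of complex $s$.*
2. *$\Delta_i/R_i\to\kappa\,e^{\gamma_E}/2$.*
3. *$\sum_{|a|>\epsilon T}p_i(a|a)\to\ln2$ for every fixed $0<\epsilon<\frac12$, and ${\rm tr}\,P_i\to\ln2+\beta$.*

**Proof.** Put $z=e^{-s/T}$ and $x_\gamma=Wz^n$, with $s$ bounded. For large $T$ we have $|x_\gamma|\le e^{-\alpha n}$ for all orbits. For orbits with $n=O(T)$ we have $|x_\gamma|=O(W)$. By Eq. (4) and Theorem 2, this includes the set $\mathcal D_i$ of orbits doubled up to step $i$.

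Compare $\mathcal D_i$ with the set of orbits having $d\ge1$ and $n\le T/2$. A non-exceptional orbit is first doubled at time $2hn+O(n^{2/3})$, while $t_i=hT(1+o(1))$. It can thus belong to just one of the two sets only if $n=(T/2)(1+o(1))$. By Eq. (6), such orbits have total weight $o(1)$. A fixed exceptional orbit eventually belongs to both sets or to neither, and the exceptional weights are summable. So the two sets differ by weight $o(1)$, and

$$\prod_{\gamma\in\mathcal D_i}(1-x_\gamma)=(1+o(1))\prod_{n\le T/2}(1-x_\gamma)\Big/\prod_{d=0}(1-W).$$

The numerators in Eq. (7) with $\gamma\in\mathcal D_i$ are $1+O(W^2)$. By dominated convergence, their product tends to the part of Eq. (12) with $d\ge1$. Therefore

$$D_i(z)=(\kappa+o(1))\,D_0(z)\prod_{n\le T/2}(1-x_\gamma)^{-1}.\tag{13}$$

Expand the logarithm of the last product as $\sum_\gamma\sum_r x_\gamma^r/r$. The terms with $rn>T/2$ have $r\ge2$, and their sum is exponentially small in $T$. The other terms give

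$$\sum_{\ell\le T/2}\frac{z^\ell}{\ell}\,{\rm tr}\,P_0^\ell=\ln\frac T2+\gamma_E-\int_0^{s/2}\frac{1-e^{-y}}y\,dy-\ln\Delta_0+o(1).$$

The first three terms come from the eigenvalue 1, and $-\ln\Delta_0$ comes from the other eigenvalues. On the other hand, $D_0(z)=(s/T)\Delta_0(1+o(1))$. Both $T$ and $\Delta_0$ cancel in Eq. (13), which proves statement 1.

The functions in statement 1 are entire, so we may differentiate at $s=0$. With Eq. (8), this gives statement 2.

By Lemma 2, ${\rm tr}\,P_i$ is the sum of $W^{2^{d_i}}$ over the orbits that have collapsed. The non-exceptional orbits that have collapsed but are not yet doubled are those with $T/2<n\le T$, up to $o(T)$ at both ends. By Eq. (6) they contribute $\ln2+o(1)$. All other terms are dominated by a summable sequence: by $W$ for exceptional orbits, and by $W^2$ for doubled ones. Their sum tends to $\beta$. If only symbols longer than $\epsilon T$ are kept, each of these other terms tends to zero. This proves statement 3. ∎

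## V. THE FAIR COIN

One might expect that every orbit is doubled again and again, so that $\kappa=1$ and $\beta=0$. This fails already for the basic example of [1].

**Theorem 4:** *For independent fair bits and any rule for ties, one of the pairs $(0,0)$ and $(1,1)$ is never substituted. Consequently $\kappa\le\frac12$ and $\beta\ge\frac12$.*

**Proof.** If a run continues with probability $\frac12$, the non-overlapping pairs in it are on average $\frac23$ of all its pairs. So the first step substitutes 01 or 10. Exchanging the letters if necessary, we take $01\to2$. The largest counts per letter are then $\frac18$, for $(2,1)$ and $(0,2)$.

Suppose $21\to3$ is chosen. In $S_2$ the symbols $0,1,2,3$ have frequencies $\frac14,\frac18,\frac18,\frac18$. The rows of $P_2$ are $(\frac12,0,\frac14,\frac14)$ for the symbols 0 and 2, and $(\frac14,\frac12,\frac18,\frac18)$ for 1 and 3. The pair $(0,0)$ has count $\frac1{12}$ and all others at most $\frac1{16}$, so $(0,0)$ is substituted next.

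Before this step, 3 is preceded by 0 with probability $\frac12$, and by any other symbol with probability at most $\frac14$. The step splits the first of these cases into two of positive probability. Afterwards the following statements hold with $y=3$.

- **(i)** The symbol 1 is preceded only by 1 or $y$.
- **(ii)** Each of $y$ and 1 is followed by 1 with probability $\frac12$, and by any other given symbol with probability at most $\frac14$.
- **(iii)** Any given symbol precedes $y$ with probability less than $\frac12$.

By (i) and (ii), $y$ and 1 have the same frequency $\phi$. The pair $(y,1)$ has count $\phi/2$, and $(1,1)$ has count $\phi/3$. Every other pair containing $y$ or 1 has count less than $\phi/2$. Among all pairs containing $y$ or 1, only $(y,1)$ can therefore be chosen.

A substitution involving neither $y$ nor 1 only splits the probabilities in (ii) and (iii), and it leaves the transitions to 1 unchanged. So (i)–(iii) remain true.

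If $(y,1)$ is substituted, we let the new symbol $y1$ take over the role of $y$. By the Markov property it inherits the predecessors of $y$ and the successors of 1. The only changes are that the successor $y$ is split into $y$ and $y1$, and the predecessor 1 into 1 and $y1$. Again (i)–(iii) remain true. By induction, $(1,1)$ is never substituted.

If the second step chooses $(0,2)$ instead, the same argument applies with left and right exchanged, and with 0 and 1 exchanged. In either case an orbit of weight $\frac12$ has $d=0$. ∎

In the first case the symbols $01,011,0111,\dots$ keep eating into the runs of ones, just fast enough that $(1,1)$ never comes first. A string consisting only of ones is then not shortened at all, however large the dictionary.

## VI. CONCLUSIONS

For an irreducible aperiodic Markov source, NSRPS works through the periodic orbits almost in the order of their weights. This holds although the rule looks only at pair frequencies, which the earlier steps have strongly distorted. For the fair coin it means that all but a fraction $O(n^{-3})$ of the words of length $n$ have a cyclic shift that enters the dictionary at step $2^{n+o(n)}$. Its square enters at step $4^{n+o(n)}$.

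The resulting limit (2) is a rigorous instance of the universality suggested in [1,7]. The spectrum of the source, which is all that $D_0$ contains, cancels from it. What remains is the length scale $(\ln i)/h$ and one amplitude.

Several questions are left open. We control the determinant and the trace, but not the individual eigenvalues. We have not proved the scaling limit proposed in [1] for the ranked symbol probabilities. Theorem 3 shows that the code length ratio $R_i$ converges if and only if $\Delta_i$ does, but it does not decide whether they do. We do not know the value of $\kappa$ even for the fair coin, or whether $\kappa=1$ occurs for some source. Finally, the large parameter is $\ln i$, so we make no claim about accuracy at the dictionary sizes used in practice.
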